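# Ranking five updating rules on any hypergraph under weak selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether cooperation spreads among overlapping groups depends on how individuals choose whom to imitate. Five updating rules have been proposed for public goods games on hypergraphs. Mean-field formulas and simulations suggest that their critical enhancement factors fall in a fixed order, with two of them tied. Here we determine which orders are possible under weak selection. If all groups have the same size, we prove the suggested order. If sizes are mixed, only two comparisons survive: exactly 30 of the 120 strict rankings occur, all on weighted hypergraphs made of pairs and triples. The rules split into two families, according to whether a learner may pick itself as a model, and the thresholds of one family place no constraint on those of the other. The split persists without weights. For any group sizes $g<G$, there are unweighted hypergraphs on which three thresholds approach $g$ and the other two approach $G$, and also the reverse. The same mechanism shows that changing the edge weights of an ordinary graph by one percent can change its critical benefit-to-cost ratio by an arbitrarily large factor.

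## Introduction

Population structure can sustain cooperation that would vanish in a well-mixed population, but its effect depends on the updating rule [1,2]. On a hypergraph, a learner first picks one of its groups and then a member of that group, and either choice may respond to fitness. Wang, Yi, Hong, Chen and Yan [3] introduced five such rules: higher-order death-birth (HDB), imitation (HIM) and pair-comparison (HPC), group inner comparison (GIC), and group mutual comparison (GMC). Their mean-field thresholds for HPC and GIC coincide, and all four empirical hypergraphs in their Table 2 give

$$r_{\rm GMC}\le r_{\rm HDB}\le r_{\rm HIM}\le r_{\rm HPC}=r_{\rm GIC}. \tag{1}$$

The tie and the advantage of GMC recur in their later work [4]. A recent model with mutation finds one ranking of three related rules on thousands of sampled hypergraphs [5]. Weak-selection conditions for a given structure can be computed by coalescence [2,6–8], and imitation rules have been compared on homogeneous hypergraphs [9]. To our knowledge, none of these works determines which rankings can occur. Here we answer that question.

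We use the model of [3]. The population is a connected hypergraph on $N$ vertices. Hyperedge $e$ has order $g_e\ge2$ and weight $w_e>0$, and at least one hyperedge is not the whole population. Write $k_i=\sum_{e\ni i}w_e$, $K=\sum_ik_i$ and $\pi_i=k_i/K$. The random walks with and without self-loops have matrices $\hat P$ and $\tilde P$, where

$$\hat p_{ij}=\frac1{k_i}\sum_{e\ni i,j}\frac{w_e}{g_e},\qquad \tilde p_{ij}=\frac{1_{i\ne j}}{k_i}\sum_{e\ni i,j}\frac{w_e}{g_e-1}.$$

Let $s_i=1$ for a cooperator and $s_i=0$ for a defector. With enhancement factor $r$, the payoffs are $f=r\hat Ps-s$ and the fitnesses are $F_i=1+\delta f_i$. In each round a uniformly chosen vertex $i$ updates as in Table 1.

| Rule | Picks $e\ni i$ in proportion to | Picks $j$ | Copies $j$ with probability |
|---|---|---|---|
| HDB | $w_e\bar F_{e\setminus i}$ | in $e\setminus i$, in proportion to $F_j$ | $1$ |
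| HPC | $w_e$ | in $e\setminus i$, uniformly | $F_j/(F_i+F_j)$ |
| GMC | $w_e\bar F_e$ | in $e\setminus i$, uniformly | $1$ |
| HIM | $w_e\bar F_e$ | in $e$, in proportion to $F_j$ | $1$ |
| GIC | $w_e$ | in $e$, in proportion to $F_j$ | $1$ |

**Table 1. The five rules.** Bars denote means. We call the first three rules *loop-free* and the last two *looped*.

A uniformly placed cooperator fixes with probability $\rho_{\rm C}=1/N+\delta(c_1r-c_0)+O(\delta^2)$. The threshold of a rule is $c_0/c_1$ if $c_1>0$, and infinity otherwise. All results concern this threshold, so the limit $\delta\to0$ is always taken first, on a fixed hypergraph.

## Results

### Two walks give two sets of weights

Let $Q=\tilde P$ for the loop-free rules and $Q=\hat P$ for the looped rules. Start two independent continuous-time $Q$-walks from $\pi$, and let $q_i$ be the probability that they first meet at $i$, possibly at time zero. Define

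$$W_i=\frac{q_i}{\pi_i},\qquad m_d=\sum_iW_i(\hat P^d)_{ii}-1\quad(d=0,1,2).$$

A tilde or hat on $W$ or $m$ indicates the walk used. The coalescent method of Allen et al. [2] gives (Methods I)

$$r_{\rm HPC}=\frac{\tilde m_0}{\tilde m_1},\quad r_{\rm GMC}=\frac{\tilde m_1}{\tilde m_2},\quad r_{\rm GIC}=\frac{\hat m_0}{\hat m_1},\quad r_{\rm HIM}=\frac{\hat m_0+\hat m_1}{\hat m_1+\hat m_2}. \tag{2}$$

HDB needs the separate formula (7). The mean-field expressions of [3] result from replacing both sets of weights in (2) by $\pi_i/\sum_j\pi_j^2$.

The two sets of weights agree when all orders are equal. Otherwise they can differ, although on small examples the difference is slight. For the unit-weight hyperedges $\{1,2\}$ and $\{2,3,4\}$, solving the meeting-time equations gives

$$\tilde W=\tfrac1{445}(269,636,342,342),\qquad \hat W=\tfrac1{755}(449,1078,585,585).$$

Hence $r_{\rm HPC}=2288/365\approx6.27$ and $r_{\rm GIC}=2913/463\approx6.29$.

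### Inequalities within each family

**Theorem 1.** *On every hypergraph with smallest order $g_{\min}$,*

$$1<r_{\rm GMC}\le r_{\rm HPC},\qquad \frac{r_{\rm GIC}+1}2<r_{\rm HIM}\le r_{\rm GIC},\qquad r_{\rm HPC},\,r_{\rm GIC}>g_{\min}.$$

*If all hyperedges have the same order, then (1) holds.*

For mixed orders, Theorem 1 makes no comparison between the two families. One might expect an approximate comparison, because $\tilde p_{ij}/2\le\hat p_{ij}\le\tilde p_{ij}$ for all $i\ne j$. The next theorem rules this out.

### Mixed orders decouple the two families

**Theorem 2.** *Fix integers $2\le g<G$, a number $y\in[g,G]$ and $\varepsilon>0$. Let $X$ be a hypergraph with at least $g$ vertices. By adding new vertices, and hyperedges of orders $g$ and $G$ of total weight below $\varepsilon$, one can achieve either of the following.*

*(a) For any given $x\in[(y+1)/2,\,y]$, the pair $(r_{\rm HIM},r_{\rm GIC})$ comes within $\varepsilon$ of $(x,y)$. Meanwhile $r_{\rm GMC}$, $r_{\rm HPC}$ and, if it is finite, $r_{\rm HDB}$ change by less than $\varepsilon$.*

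*(b) For any given $x\in[1,y]$, the pair $(r_{\rm GMC},r_{\rm HPC})$ comes within $\varepsilon$ of $(x,y)$. Meanwhile $r_{\rm HIM}$ and $r_{\rm GIC}$ change by less than $\varepsilon$.*

The construction hides a large community behind $n$ nested junctions. Each junction has one branch of order $g$ and one of order $G$. Self-loops slow these two branches by slightly different factors, so the two walks divide differently between them. The difference is multiplied at every junction. The hidden community can then dominate the weights of one walk and be negligible for the other.

Amplifying a small change of conductances along a tree is a known way to destabilize harmonic functions [10,11] and mixing times [12,13], and we borrow that idea. Separated scales of weights have also been used to build networks that favor cooperation [14]. Our contribution is to control the meeting point of two walks, and through it the thresholds.

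Theorem 2 yields a complete classification.

**Theorem 3.** *(a) A strict ranking of the five thresholds occurs on some weighted hypergraph if and only if it has $r_{\rm GMC}<r_{\rm HPC}$ and $r_{\rm HIM}<r_{\rm GIC}$. All 30 such rankings occur with orders 2 and 3 only.*

*(b) Over all weighted hypergraphs, the closure of the set of quadruples $(r_{\rm GMC},r_{\rm HPC},r_{\rm HIM},r_{\rm GIC})$ is*

$$\{(x,y):y\ge2,\ 1\le x\le y\}\times\{(x',y'):y'\ge2,\ (y'+1)/2\le x'\le y'\}.$$

Thus GMC need not be the best rule. It can be beaten by HDB, HIM and GIC simultaneously, and only HPC never beats it.

### Separation on unweighted hypergraphs

Extreme weights are not needed for the separation.

**Theorem 4.** *Let $x,y\ge2$ be distinct integers. There is a sequence of connected hypergraphs, with unit weights, no repeated hyperedges and only the orders $x$ and $y$, along which*

$$r_{\rm HDB},\,r_{\rm HPC},\,r_{\rm GMC}\to x,\qquad r_{\rm HIM},\,r_{\rm GIC}\to y.$$

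Taking $y=2$ and $x$ large makes GMC worse than GIC by an arbitrary factor. Moreover, no formula that assigns one value to HPC and GIC can be accurate within a constant factor on all unweighted hypergraphs.

### Consequence for ordinary graphs

Let $(b/c)^*$ be the weak-selection threshold of the donation game on a weighted graph, with death-birth updating and averaged payoffs [2].

**Theorem 5.** *Let $X$ be a connected weighted graph with finite positive $(b/c)^*$, and let $\eta,\varepsilon>0$. There is a connected weighted graph containing $X$ whose threshold is within $\varepsilon$ of that of $X$, but comes within $\varepsilon$ of $1$ when some of its edge weights are multiplied by $1+\eta$.*

Since $X$ can have an arbitrarily large threshold, no fixed relative precision in the edge weights determines $(b/c)^*$ up to a constant factor.

## Conclusion

The ranking observed in [3] is exact for equal group sizes. With mixed sizes, it reduces to one comparison inside each family, and allowing a learner to select itself can decide which part of the population sets the threshold. Our examples are large, deliberately built and slow to mix, so they do not conflict with the accuracy of the mean-field formulas in simulations. They show that any general guarantee for those formulas needs a structural hypothesis. We have not determined the exact numerical range of $r_{\rm HDB}$ given the other four thresholds, and we have not treated finite selection intensity.

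## Methods

Write $\langle u,v\rangle=\sum_i\pi_iu_iv_i$. Both $\hat P$ and $\tilde P$ are self-adjoint for this product. For a set $S$, write $W(S)=\sum_{i\in S}W_i$, and similarly $q(S)$, $\pi(S)$ and $K(S)=\sum_{i\in S}k_i$.

**I. Weak-selection thresholds**

We adapt the argument of [2]. Let each vertex update at rate 1, or rate 2 for HPC. At $\delta=0$, vertex $i$ copies $j\neq i$ at rate $Q_{ij}$, and $\langle 1,s\rangle$ is a martingale. For $\delta>0$ its drift is $\delta\langle Jf,(I-Q)s\rangle+O(\delta^2)$, with $J$ as follows.

- For HDB and HIM, the copying rate is $Q_{ij}F_j/(QF)_i$. The first-order drift is $\langle f,s\rangle-\langle Qf,Qs\rangle$, so $J=I+Q$.
- For HPC, it is $\frac12\sum_{i,j}\pi_iQ_{ij}(f_j-f_i)(s_j-s_i)$, so $J=I$.
- For GIC, it is $K^{-1}\sum_ew_e\sum_{j\in e}(f_j-\bar f_e)s_j$, so $J=I$.
- For GMC, it is $K^{-1}\sum_e\frac{w_e}{g_e-1}\sum_{i,j\in e}(\bar f_e-(\hat Pf)_i)(s_j-s_i)$. The terms in $\bar f_e$ cancel by antisymmetry, so $J=\hat P$.

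Let $\tau_{ij}$ be the mean meeting time of independent rate-1 $Q$-walks from $i$ and $j$. Coupling three coalescing walks shows that $\tau$ satisfies the triangle inequality. Put $t(Y)=\sum_{i,j}\pi_iY_{ij}\tau_{ij}$, which is unchanged when $Y$ is replaced by its adjoint.

Under neutral drift, two vertices whose ancestral walks have not met disagree with probability $2/N$. Also, $\langle s,Ys\rangle=-\frac12\sum_{i,j}\pi_iY_{ij}(s_i-s_j)^2$ whenever $Y$ and its adjoint annihilate constants. Integrating the drift therefore gives

$$\rho_{\rm C}=\frac1N-\frac\delta N\,t\big((r\hat P-I)J(I-Q)\big)+O(\delta^2). \tag{3}$$

Next we show that

$$W_i=\pi_i\Big(1+2\sum_jQ_{ij}\tau_{ij}\Big). \tag{4}$$

Temporarily take (4) as the definition of $W_i$, and let $\mathcal L$ be the generator of the pair of walks. The first-step equations for $\tau$ read

$$-(\mathcal L\tau)_{ij}=1-1_{i=j}W_i/\pi_i. \tag{5}$$

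Let $h(i,j)$ be the probability of first meeting at a given vertex $z$. Then $\mathcal Lh$ vanishes off the diagonal and $\tau$ vanishes on it. By reversibility, $\sum_{i,j}\pi_i\pi_jh(i,j)(\mathcal L\tau)_{ij}=0$, which by (5) says $q_z=\pi_zW_z$. This proves (4).

For self-adjoint $Z$ with $Z1=\zeta1$, multiply (5) by $\pi_iZ_{ij}$ and sum to obtain

$$-2t\big(Z(I-Q)\big)=m(Z):=\sum_iW_iZ_{ii}-\zeta. \tag{6}$$

Equations (3) and (6) give (2). For HDB, equation (3) gives

$$r_{\rm HDB}=\frac{t(\tilde P^2)}{t(\hat P\tilde P^2)-t(\hat P)} \tag{7}$$

when the denominator is positive. If $\hat P$ and $\tilde P$ commute, this equals $m(I+\tilde P)/m(\hat P(I+\tilde P))$.

**II. Proof of Theorem 1**

The matrix $\hat P$ is positive semidefinite, since $\langle v,\hat Pv\rangle=K^{-1}\sum_e(w_e/g_e)(\sum_{i\in e}v_i)^2$. Let $v_\alpha$ be an orthonormal eigenbasis of the complement of the constants, with eigenvalues $\lambda_\alpha\in[0,1)$. Since $\sum_i\pi_iW_i=1$, for either walk we have

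$$m_d=\sum_\alpha\nu_\alpha\lambda_\alpha^d,\qquad \nu_\alpha=\sum_iW_i\pi_iv_\alpha(i)^2>0.$$

Some $\lambda_\alpha$ is positive. Otherwise $\hat p_{ij}=\pi_j$ for all $i,j$, and $\hat p_{ij}\le\hat p_{ii}$ would force equality throughout, so every hyperedge would be the whole population.

Hence $m_0>m_1>m_2>0$, and $m_1^2\le m_0m_2$ by Cauchy–Schwarz. Also, $\hat p_{ii}\le1/g_{\min}$ gives $m_0+1\ge g_{\min}(m_1+1)$. The first set of claims now follows from (2).

If all orders equal $g$, then $\hat P=I/g+(1-1/g)\tilde P$. The two walks differ only by a time change, so they have the same weights. The thresholds of GMC, HDB, HIM and HPC (equal to that of GIC) are the values of

$$\frac{c\,m_0+m_1}{c\,m_1+m_2}$$

at $c=0$, $(g-2)/g$, $1$ and $\infty$. This function is nondecreasing in $c$, because $m_1^2\le m_0m_2$. ∎

**III. Walks on weakly linked blocks**

Regard each walk as an electrical network with masses $k_i$ and conductances $c_{ij}=k_iQ_{ij}$ for $i\ne j$. The walk jumps from $i$ to $j$ at rate $c_{ij}/k_i$. A *subnetwork* keeps the masses and the internal conductances of a subset. The *resistance diameter* of a network is the largest effective resistance between two of its vertices.

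We use two standard facts [15]. The commute time equals total mass times effective resistance, and effective resistance is the least energy of a unit flow. The meeting-time bound in the next lemma goes back to Aldous [16].

**Lemma 6.** *In a connected network of mass $K$ and resistance diameter $R$, every mean meeting time is at most $KR$. The mean time that a walk spends at $z$ before a stopping time $\sigma$ is at most $k_z(\mathbb E\sigma/K+R)$.*

*Proof.* Let $L$ be the generator. Define the symmetric Green function $\Gamma$ by $-L\Gamma(\cdot,z)=1_z/k_z-1/K$ and $\sum_ik_i\Gamma(i,z)=0$. The mean hitting time of $z$ from $i$ is $K(\Gamma(z,z)-\Gamma(i,z))$, and it lies in $[0,KR]$. Thus $\Gamma(\cdot,z)$ has oscillation at most $R$, and $|\Gamma|\le R$. Dynkin's formula for $\Gamma(\cdot,z)$ gives the second claim. The first follows from Dynkin's formula for $\Gamma$, because $\mathcal L\Gamma=2/K$ off the diagonal. ∎

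Now consider a sequence of connected networks, each split into a fixed number of connected blocks with bounded mass ratios. Suppose the total conductance between blocks is $O(\epsilon)$ and each block has resistance diameter at most $R$, where $\epsilon R\to0$. Let $h(i,j)$ be the probability that walks from $i$ and $j$ first meet in a given set. Let $\bar h(i,B)$ be the mass-weighted mean of $h(i,\cdot)$ over a block $B$.

**Lemma 7.** *(a) On $B\times B$, the function $h$ is uniformly within $o(1)$ of its analogue for the subnetwork $B$.*

*(b) For $B\ne B'$, the oscillation of $h$ on $B\times B'$ is $o(1)$.*

*(c) For $B\neq B'$, we have $D(B,B')+D(B',B)=0$, where*

$$D(B,B')=\frac1{K(B)}\sum_{i\in B,\ l\notin B}c_{il}\big(\bar h(l,B')-\bar h(i,B')\big).$$

*Proof.* Couple each walk with the walk confined to its block, until its first exit. Let $\sigma$ be the meeting time of two confined walks in $B$, so $\mathbb E\sigma\le K(B)R$. A walk at $z$ exits at rate $\sum_lc_{zl}/k_z$, where $l$ runs over the other blocks. By Lemma 6, any given walk, in $B$ or in another block, exits before $\sigma$ with probability $O(\epsilon R)$. This proves (a).

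For (b), run independent walks from $i,i'\in B$ and $j\in B'$. With probability $1-O(\epsilon R)$, the first two meet before any of the three exits. Optional stopping gives $|h(i,j)-h(i',j)|=O(\epsilon R)$. The second coordinate is treated in the same way.

For (c), sum the equations $k_ik_j\mathcal Lh(i,j)=0$ over $B\times B'$. The internal conductances cancel by symmetry. ∎

**IV. The cascade**

Take disjoint connected hypergraphs, each with at least two vertices: a *base* $X$, a *core* $C$, and *side blocks* $U_\ell,V_\ell$ for $1\le\ell\le n$. Choose roots $o_0\in C$ and $o_\ell\in U_\ell$. Put

$$S_0=C,\qquad S_\ell=S_{\ell-1}\cup U_\ell\cup V_\ell,\qquad A=S_n.$$

With $\{g',g''\}=\{g,G\}$, add the following *links* at each level $\ell\le n$:

- hyperedges of order $g'$ and total weight $\epsilon_\ell$, each consisting of $o_{\ell-1}$ and vertices of $U_\ell$;
- hyperedges of order $g''$ and total weight $\epsilon_\ell$, each consisting of one vertex of $V_\ell$ and vertices of $U_\ell$.

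Finally, add one hyperedge of order $g$ or $G$ and weight $\epsilon_{n+1}$, consisting of $o_n$ and vertices of $X$.

The conductances from $U_\ell$ to $S_{\ell-1}$ and to $V_\ell$ are in a ratio $\theta:(1-\theta)$. For the two walks,

$$\tilde\theta=\frac12,\qquad \hat\theta=\frac{1-1/g'}{(1-1/g')+(1-1/g'')}\in\Big(\frac13,\frac23\Big).$$

Thus $\hat\theta>\tilde\theta$ if $g'=G$, and $\hat\theta<\tilde\theta$ if $g'=g$. The computation below uses the link orders only through $\theta$, and is valid for every $\theta\in[1/3,1)$.

Let $R_0$ be the largest resistance diameter of the blocks before linking. Fix $n$ and consider a sequence of cascades with

$$K(U_\ell)\sim K(V_\ell)\sim3^{\ell-1}K(C),\quad \pi(A)\to\mu\in(0,1),\quad \epsilon_1R_0\to0,\quad \epsilon_{\ell+1}/\epsilon_\ell\to0. \tag{8}$$

Every hyperdegree in a block is at least $1/R_0$, so the links change hyperdegrees by a factor $1+o(1)$. Call a block *regular* if its hyperdegrees before linking are equal.

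**Lemma 8.** *Under (8), $q(X)\to(1-\mu)^2(1+2\mu)$, and hence $q(A)\to\mu^2(3-2\mu)$. If the core is regular, then*

$$W(C)\sim\gamma\,\mu\,|C|\,\kappa^n,\qquad \kappa=\frac{1+\theta}3,$$

*where $\gamma=\gamma(n,\theta,\mu)\in[1,7]$ is continuous in $\mu$.*

*Proof.* First, $S_\ell$ has resistance diameter $O(1/\epsilon_\ell)$ for $\ell\ge1$. To see this, divide a unit flow among the links in proportion to conductance, at energy $O(1/\epsilon_\ell)$. Inside a block, a flow between two probability distributions needs energy at most the block's resistance diameter, by convexity. Induction gives the claim. Hence Lemma 7 applies to $S_\ell$ split into $S_{\ell-1},U_\ell,V_\ell$, and to the whole network split into $X,A$.

In the subnetwork $S_\ell$, let $\varphi_\ell$ be the limiting probability of first meeting in $C$ when one walk starts at $o_\ell$ and the other is stationary. Let $\psi_\ell$ be the corresponding limit when both are stationary. We compute these inductively from $\varphi_0=\psi_0=1$.

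By Lemma 7(b), along a subsequence $h$ has constant limits $h_1,h_2,h_3$ on $U_\ell\times S_{\ell-1}$, $U_\ell\times V_\ell$ and $S_{\ell-1}\times V_\ell$, respectively. By Lemma 7(a), it tends to zero on $U_\ell\times U_\ell$ and $V_\ell\times V_\ell$. Every entry into $S_{\ell-1}$ lands at $o_{\ell-1}$, and the three blocks have asymptotically equal masses. So Lemma 7(c) becomes

$$(1+\theta)h_1=\theta\varphi_{\ell-1}+(1-\theta)h_3,\qquad (2-\theta)h_2=\theta h_3,\qquad h_3=\theta h_2+(1-\theta)h_1.$$

The unique solution is $(h_1,h_2,h_3)=\frac16\varphi_{\ell-1}\,(2+\theta,\ \theta,\ 2-\theta)$. Therefore

$$\varphi_\ell=\frac{h_1+h_2}3=\frac\kappa3\varphi_{\ell-1},\qquad \psi_\ell=\frac{\psi_{\ell-1}+2(h_1+h_2+h_3)}9=\frac{\psi_{\ell-1}}9+\frac{4+\theta}{27}\varphi_{\ell-1}.$$

Solving these recursions gives

$$\varphi_n=(\kappa/3)^n,\qquad \psi_n=\varphi_n+\frac{4-2\theta}{3\theta}\,(\varphi_n-9^{-n})\in[\varphi_n,\,5\varphi_n].$$

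Now apply Lemma 7(c) to the split $X,A$. Walks started on opposite sides first meet in $C$ with limiting probability $\mu\varphi_n$, and in $X$ with limiting probability $1-\mu$. This gives the stated limit of $q(X)$, and

$$q(C)\to\mu^2\big(\psi_n+2(1-\mu)\varphi_n\big).$$

Divide by $\pi_i\sim\mu3^{-n}/|C|$, which holds uniformly on a regular core. The lemma follows with $\gamma=\psi_n/\varphi_n+2(1-\mu)$. ∎

**V. Proofs of Theorems 2 and 5**

Call a pair $(a_1,a_2)$ *basic* if it is $(1/g,1/g)$, $(1/G,1/G)$, or $(a,a^2)$ with $1/G\le a\le1/g$. For each basic pair there are arbitrarily large regular cores, with orders in $\{g,G\}$, on which $(\hat p_{ii},(\hat P^2)_{ii})\to(a_1,a_2)$ uniformly.

- For $(a,a^2)$, take all $g$-subsets and all $G$-subsets of $C$, with two weights chosen so that $\hat p_{ii}=a$. Then $(\hat P^2)_{ii}=a^2+(1-a)^2/(|C|-1)$.
- For $(1/g,1/g)$, partition a long cycle into intervals of $g$ vertices, each a hyperedge of weight 1. Add their shifts by one step, with weight $1/|C|$. The pair $(1/G,1/G)$ is obtained in the same way.

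**Lemma 9.** *Fix $X$ as in Theorem 2, a basic pair and $\omega>0$, and designate one walk as favored. There is a sequence of cascades with base $X$ and added weight tending to zero, along which the following hold.*

- *For the favored walk, $(m_0,m_1,m_2)$ tends to its value on $X$ plus $\omega(1,a_1,a_2)$.*
- *For the other walk, $(m_0,m_1,m_2)$ tends to its value on $X$, and $W(A)\to0$.*

*Proof.* Choose $g'$ so that the favored walk has the larger value $\kappa_+$ of $\kappa$, and let $\kappa_-$ be the other value. Use one of the cores above. Let each side block be a single hyperedge of order $G$, weighted to satisfy (8), and let the top link have order $g$. Scaling all weights inside $A$ produces any desired $\mu$. We choose the parameters in three steps.

1. Take $n$ so large that $7\omega(\kappa_-/\kappa_+)^n$ is small.
2. Take $|C|$ large, and choose $\mu$ by continuity so that $\gamma\mu|C|\kappa_+^n=\omega$ for the favored walk. Then $\mu\le\omega/(|C|\kappa_+^n)$ is as small as we wish.
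3. Let the link weights tend to zero as in (8).

By Lemma 8, the limit of $W(C)$ is $\omega$ for the favored walk and at most $7\omega(\kappa_-/\kappa_+)^n$ for the other.

In the limit, $q(A)\le3\mu^2$ and every side vertex has $\pi_i\ge\mu3^{-n}/G$. The side blocks therefore carry total $W$ at most $3^{n+1}G\mu$, for either walk.

Write a superscript $X$ for quantities of the original hypergraph. For $i\in X$, Lemma 7(a) gives $q_i\ge(1-\mu)^2q_i^X-o(1)$. Since $q$ is a probability distribution, $|q_i-q_i^X|\le2\mu+o(1)$. Thus $W_i=W_i^X+O(\mu)+o(1)$, with a constant depending only on $X$.

Finally, the diagonals of $\hat P$ and $\hat P^2$ on $X$ and $C$ tend to their values before linking. The added weight is at most $\mu K^X/(1-\mu)+o(1)$. A diagonal sequence over the three steps has all the stated properties. ∎

*Stability of HDB.* Suppose the looped walk is favored in Lemma 9. Let $\tau$ and $W$ refer to $\tilde P$, and write $\epsilon=\epsilon_{n+1}$. By (4),

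$$\sum_{i\in A}\sum_j\pi_i\tilde p_{ij}\tau_{ij}\le W(A)/2\to0. \tag{9}$$

In particular, $\epsilon\,\tau_{o_nz}\to0$ for each $z\in X$ in the top link. By the triangle inequality, the equations (5) for distinct $i,j\in X$ differ from those of the original hypergraph by $o(1)(1+\max_{X\times X}\tau)$. The original system is invertible, so $\tau_{ij}\to\tau_{ij}^X$ on $X\times X$.

Each term in (7) is the mean of $\tau$ between the endpoints of a stationary path with at most three steps. Paths that stay in $X$ contribute the original value plus $o(1)$. For a path that visits $A$, bound $\tau$ by its sum over the steps. The steps inside $X$ contribute $O(\pi(A))$. The steps touching $A$ contribute $O(W(A))$, by (9), reversibility and $\hat p_{ij}\le\tilde p_{ij}$ for $i\ne j$. Hence a finite $r_{\rm HDB}$ is preserved in the limit.

*Proof of Theorem 2.* Put $a_1=1/y$. In case (a), favor the looped walk and put $a_2=(1+a_1)/x-a_1$. In case (b), favor the loop-free walk and put $a_2=a_1/x$.

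In both cases $a_1^2\le a_2\le a_1$, so $(a_1,a_2)$ is a convex combination of at most three basic pairs. Apply Lemma 9 once for each pair, using the previous result as the new base. Take $\omega$ equal to $\Omega$ times that pair's coefficient.

The favored moments become their original values plus $\Omega(1,a_1,a_2)$, up to an arbitrarily small error. The other moments change arbitrarily little, as does a finite $r_{\rm HDB}$ in case (a). For large $\Omega$, equation (2) gives the theorem. ∎

*Proof of Theorem 5.* On a graph, $\hat P=(I+Q)/2$ with $Q=\tilde P$. Methods I, applied with payoffs $(bQ-cI)s$ and $J=I+Q$, gives the formula of [2]:

$$(b/c)^*=\frac{m(I+Q)}{m(Q+Q^2)}=\frac{m_1}{2m_2-m_1}.$$

Build the cascade with all orders equal to 2, so that $\theta=1/2$. Multiplying the weights of the $n$ edges from $o_{\ell-1}$ to $U_\ell$ by $1+\eta$ changes $\theta$ to $(1+\eta)/(2+\eta)>1/2$.

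The proof of Lemma 9 uses only $\kappa_+>\kappa_-$. It therefore applies to these two weightings, with the perturbed one favored. Use the basic pair $(1/2,1/2)$ and a large $\omega$. The unperturbed threshold approaches that of $X$, and the perturbed threshold approaches 1. ∎

**VI. Proof of Theorem 3**

Theorem 1 gives necessity in both parts. Sufficiency in (b) follows by applying Theorem 2(b) and then Theorem 2(a), with $g=2$ and $G$ large.

For (a), we first realize the three possible positions of HDB. On $\mathbb Z_5$, take all translates of four hyperedges, with small parameters $\alpha,\beta$:

- $\{0,1\}$ and $\{0,2\}$, with weights $11+\alpha$ and $11-\alpha$;
- $\{0,1,2\}$ and $\{0,2,4\}$, with weights $1+\beta$ and $1-\beta$.

Every hyperdegree is 50, and $W_i=1$ by symmetry. The matrices $\hat P$ and $\tilde P$ are circulant, so they commute. Their nontrivial eigenvalues, each of multiplicity two and with matching signs, are $\frac7{20}\pm u$ and $-\frac14\pm v$, where

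$$u=\frac{\sqrt5}{50}\Big(\frac\alpha2+\frac\beta3\Big),\qquad v=\frac{\sqrt5}{50}\Big(\alpha+\frac\beta2\Big).$$

The map $(\alpha,\beta)\mapsto(u,v)$ is invertible. Equations (2) and (7) give

$$\frac1{r_{\rm HPC}}=\frac7{20},\qquad \frac1{r_{\rm GMC}}=\frac7{20}+\frac{20}7u^2,\qquad \frac1{r_{\rm HDB}}=\frac7{20}+\frac43uv.$$

For small $u\ne0$, the choices $v=3u$, $v=u$ and $v=-u$ place $r_{\rm HDB}$ below, between and above the other two thresholds, respectively. All three thresholds lie near $20/7\in(2,3)$.

Now apply Theorem 2(a) with $g=2$ and $G=3$. It keeps this order and places $(r_{\rm HIM},r_{\rm GIC})$ near any pair $2<x<y<3$. All $\binom52=10$ interleavings are available for each of the three orders, giving 30 rankings. ∎

**VII. Proof of Theorem 4**

Let $g=\min(x,y)$ and $G=\max(x,y)$. For a prime $p>2d$, let $\mathcal D(p,d)$ be the hypergraph of all $d$-term arithmetic progressions in $\mathbb Z_p$.

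The interval $\{0,\dots,d-1\}$ shares $d-1$ points with a translate only when the shift is $\pm1$. A progression therefore determines its difference up to sign, and there are $p(p-1)/2$ distinct hyperedges. By affine symmetry, every vertex lies in $d(p-1)/2$ of them and every pair lies in $\binom d2$.

Fix $n$ and build a cascade with $g'=G$, so that $\hat\kappa>\tilde\kappa$. Choose its parts as follows.

- Take $X=\mathcal D(p,x)$ and $C=\mathcal D(p',y)$, where $p\to\infty$ and $p'/p\to\rho$. The prime number theorem allows any $\rho>0$.
- Let the side blocks be complete $G$-uniform hypergraphs with the asymptotic masses in (8). They have $\Theta(p^{2/G})$ vertices.
- At level $\ell$, use $\epsilon_\ell=\lfloor\log p\rfloor^{\,n+1-\ell}$ distinct unit-weight links of each kind. Give the single top link order $x$.

Every pair of vertices within a block has conductance at least $1/G$. Thus $R_0=O(p^{-2/G})$, and (8) holds with $\mu/(1-\mu)=3^n(y/x)\rho^2$.

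Lemma 8 gives $W(X)\sim(1-\mu)(1+2\mu)p$ and

$$\frac{W(C)}{W(X)}\to3^n\,\frac yx\,\rho^3\,\kappa^n\,\frac{\gamma}{1+2\mu},\qquad \frac13\le\frac\gamma{1+2\mu}\le7.$$

The side blocks carry total $W$ at most the largest value of $1/\pi_i$ on them. This is $O(p^{2/G})=o(p)$, since $G\ge3$.

Choose $\rho$ so that $3^n(y/x)\rho^3=(\tilde\kappa\hat\kappa)^{-n/2}$. The limiting ratio is then at most $7(\tilde\kappa/\hat\kappa)^{n/2}$ for the loop-free walk, and at least $\frac13(\hat\kappa/\tilde\kappa)^{n/2}$ for the looped walk.

Let $n\to\infty$, taking $p$ large enough for each $n$. Both total weights diverge. Asymptotically, all of $\tilde W$ lies on $X$ and all of $\hat W$ lies on $C$. Moreover, $(\hat p_{ii},(\hat P^2)_{ii})$ tends uniformly to $(1/x,1/x^2)$ on $X$ and to $(1/y,1/y^2)$ on $C$. Equation (2) now gives the four limits other than that of HDB.

For HDB, let $Q=\tilde P$ and $W=\tilde W$. Put $a=1/x$, $P_0=aI+(1-a)Q$ and $E=\hat P-P_0$. Since $P_0$ commutes with $Q$, equation (6) gives

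$$2t(Q^2)=\sum_iW_i-2\sim W(X),$$

$$2\big(t(P_0Q^2)-t(P_0)\big)=\sum_iW_i\big(a+(1-a)(Q^2)_{ii}\big)-2\sim aW(X).$$

Here we used that $(Q^2)_{ii}\to0$ uniformly on $X$.

It remains to bound the contribution of $E$. Hyperedges of order $x$ contribute nothing to $E$, and every hyperedge meeting $X$ has order $x$. So $E$ is supported on $A\times A$. It is self-adjoint, with absolute row sums at most 2. The triangle inequality and (4) give

$$|t(EQ^2)-t(E)|\le2\sum_{j\in A}\sum_l\pi_j(Q^2)_{jl}\tau_{jl}\le W(A)+\sum_lW_l\sum_{j\in A}Q_{lj}.$$

The right side is $o(W(X))$, because $W(A)=o(W(X))$ and $\sum_{j\in A}Q_{lj}\to0$ uniformly for $l\in X$. By (7), $r_{\rm HDB}\to1/a=x$. ∎
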